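\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A counting proof for a game on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Two players stand on the ends of an edge of a finite connected simple graph, and each sees only the vertex of the other. Speaking simultaneously or in turns, they may either keep silent or name their own vertex. G\"unther and Musta\c{t}\u{a} proved that the players can guarantee a correct announcement, without risking a wrong one, exactly when the graph is a tree. They also described the first announcements of all strategies that achieve this, and showed that cutting off leaves is the fastest. We give a simpler proof by recording a strategy as a waiting time for each vertex a player might see. One double count then shows that the graph is a tree and gives the shape of every winning strategy. Cutting off leaves appears as the pointwise minimum of all correct strategies. The same argument serves for both ways of speaking and for finite directed graphs.
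\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex}

\section{Introduction}

\subsection{The original game}

Two consecutive positive integers are written on the foreheads of players $A$ and $B$. At each tick of a clock, a player who has deduced their own number announces it. Someone who sees $1$ speaks at once. Someone who sees $2$ waits for one tick and, if nothing has been said, announces $3$. The whole solution is thus a rule about waiting: on seeing $n$, announce $n+1$ at time $n$, unless the other player has already spoken.

G\"unther and Musta\c{t}\u{a} \cite{GM13} replaced the pair of integers by an edge of a finite graph. Their main result \cite[Theorems 2.2 and 2.3]{GM13} says that a connected graph admits a winning strategy if and only if it is a tree, and that every winning strategy cuts off leaves, possibly with delays. We reprove it by taking the waiting rule as the basic object.

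\subsection{Background}

A version of the puzzle appears in Littlewood's \emph{Miscellany} \cite{L53}. Van Emde Boas, Groenendijk and Stokhof \cite{BGS} studied it under the name of the Conway paradox; see \cite{D26} for its history. Parikh \cite{P92} treated such dialogues in general models of knowledge for two persons. The successive elimination of states, and its optimality among safe strategies, already occur in his work.

The only earlier proof of the theorems on graphs that we know is the one in \cite{GM13}. It labels each edge by the time at which it is guessed. Cycles are excluded by considering an earliest edge, and trees are solved by running the leaf-cutting process, separately for the two ways of speaking. The shape of a strategy is found by following maximal directed paths and analysing their ends. A further encoding of the labels lets both players learn their positions.

Here the times are placed on vertices. The arguments about cycles and maximal paths are both replaced by the single identity~\eqref{eq:count}. A numbering of the vertices solves every tree, for both ways of speaking and for both players at once. The fastest strategy is obtained by taking a minimum.

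The ingredients have the following origins. Lemma~\ref{lem:table}(i) rests on the same observation as \cite[Lemma 2.1]{GM13}, namely that equal information forces equal answers. The bipartite graph on which we work is essentially the split graph used there for the directed game. The count is a one-dimensional Poincar\'e--Hopf formula in which ties are allowed (compare Knill \cite{K12}), and taking the minimum is the idea behind Tarski's fixed point theorem \cite{T55}. We use no result from these papers.

\subsection{Organization of the paper}

Section~\ref{ssec:strategy} proves the main result. The complete argument consists of Lemma~\ref{lem:table} and Theorems~\ref{thm:tree} and~\ref{thm:main}. The rest of the paper recovers the other results of \cite{GM13}: Section~\ref{ssec:first} determines who speaks first and when, and Section~\ref{sec:directed} treats directed graphs. Section~\ref{sec:further} comments on the limits of the method.

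\section{Two-player game on simple graphs}

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. A \emph{placement} puts $A$ and $B$ on adjacent vertices. Each player knows $G$ and the vertex of the other. In the \emph{simultaneous} game both may speak at all times $1,2,\dots$. In the \emph{alternating} game $A$ may speak at odd times and $B$ at even times. Unless stated otherwise, everything below applies to both games.

A \emph{strategy} tells each player whether to keep silent or which vertex to name, as a function of the vertex seen, the time, and what was said at earlier times. The two players may follow different rules. The strategy is \emph{correct} if no player ever names a vertex other than their own. It is \emph{winning} if, in addition, somebody speaks in every placement.

To keep the roles of the players apart, take two copies $V_A$ and $V_B$ of $V$. The \emph{board} $H$ is the bipartite graph on $V_A\cup V_B$ with one edge for each placement, joining the position of $A$ in $V_A$ to the position of $B$ in $V_B$. It has $2|V|$ vertices and $2|E|$ edges. If $G$ is a tree, then $H$ consists of two disjoint copies of $G$, one for each colour class in which $A$ can stand.

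The \emph{observer} of a vertex $x$ of $H$ is $A$ if $x\in V_B$, and $B$ if $x\in V_A$. A time is \emph{available} at $x$ if the observer of $x$ may speak at that time.

\subsection{Strategy}\label{ssec:strategy}

\begin{definition}
A \emph{timetable} assigns to each vertex $x$ of $H$ a value $t(x)$, which is either a time available at $x$ or $\infty$. For adjacent vertices $x,y$ we draw an \emph{arrow}
\[
x\to y \quad\text{with label } t(x) \qquad\text{if}\qquad t(x)\le t(y)\ \text{ and }\ t(x)<\infty .
\]
The timetable \emph{of a strategy} gives the first time $t(x)$ at which the observer of $x$ would speak, having seen $x$ and heard nothing.
\end{definition}

For the timetable of a strategy, $x\to y$ means that in the placement $xy$ the player on $y$ speaks first, alone or jointly, and the label is the time at which this happens. These are the directions and labels of \cite{GM13}. We call a vertex a \emph{sink} if no arrow leaves it, and an edge \emph{double} if it carries arrows in both directions.

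\begin{lemma}\label{lem:table}
\leavevmode
\begin{enumerate}
\item A timetable comes from a correct strategy if and only if at most one arrow leaves each vertex. Such a strategy is winning if and only if every edge carries an arrow.
\item For a winning strategy, let $K$ be a nonempty union of components of $H$, containing $s$ sinks and $d$ double edges. Then
\begin{equation}\label{eq:count}
|V(K)|-|E(K)|=s+d\ge 1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the strategy is correct and $x\to y$, then the observer of $x$, having heard nothing, names $y$ at time $t(x)$. Hence $x$ determines $y$. Conversely, suppose that at most one arrow leaves each vertex. Let the observer of $x$ speak only at time $t(x)$, provided nothing was said earlier, and name the head of the arrow leaving $x$ (any vertex, if $x$ is a sink). In the placement $xy$ this player speaks only if $x\to y$, so the strategy is correct. Finally, somebody speaks in the placement $xy$ exactly when $t(x)$ or $t(y)$ is finite, that is, when $xy$ carries an arrow.

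(ii) Counted by their tails, the arrows in $K$ number $|V(K)|-s$. Counted by their edges, they number $|E(K)|+d$. This gives the equality. Now let $x$ maximize $t$ on $K$. Either $x$ is a sink, or $x\to y$ with $t(y)=t(x)$, in which case $xy$ is double. So $s+d\ge1$.
\end{proof}

We call a timetable correct or winning if it comes from such a strategy. A correct timetable with only finite values is winning.

\begin{theorem}\label{thm:tree}
There is a winning strategy on $G$ if and only if $G$ is a tree.
\end{theorem}

\begin{proof}
$\Rightarrow$: For $K=H$, \eqref{eq:count} gives $2|V|-2|E|\ge1$. A connected graph with fewer edges than vertices is a tree.

$\Leftarrow$: The board is a forest. Root each component and list all vertices as $x_1,x_2,\dots$ in order of non-increasing depth. Put
\begin{equation}\label{eq:list}
t(x_i)=2i-1\ \text{ if } x_i\in V_B,\qquad t(x_i)=2i\ \text{ if } x_i\in V_A .
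\end{equation}
These times are available in both games, and the arrows lead from each vertex to its parent. So $t$ is winning.
\end{proof}

When $G$ is a tree, both players can see which colour class contains $A$. We fix this class and identify $G$ with the corresponding component of $H$.

\begin{definition}
Let $G_1=G$. Obtain $G_{n+1}$ from $G_n$ by deleting every vertex of degree at most one at which time $n$ is available. \emph{Cutting off leaves} is the timetable that assigns to each vertex the step $n$ at which it is deleted ($\infty$ if there is none).
\end{definition}

As in \cite{GM13}, playing \emph{without discussion} means that each player speaks as soon as they can deduce their position and may speak, and that this is common knowledge.

\begin{theorem}\label{thm:main}
Let $G$ be a tree, directed and labelled by any winning strategy.
\begin{enumerate}
\item There is either exactly one sink and no double edge, or exactly one double edge and no sink. The vertices towards which all incident edges point are the sink in the first case, and the two ends of the double edge in the second. Every other vertex has exactly one outgoing edge.
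\item Labels increase strictly along directed paths. If $x\to y$ has label $n$, then $x$ is a leaf of the graph formed by the edges with label at least $n$. In this sense the strategy is a variant of cutting off leaves.
\item Cutting off leaves is winning, and in no placement does any correct strategy produce an earlier first announcement. It is the timetable followed without discussion.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $K=G$, \eqref{eq:count} reads $s+d=1$, which is the first assertion. The others follow because every edge carries an arrow and at most one arrow leaves each vertex.

(ii) Let $x\to y$, and let $z\ne y$ be another neighbour of $x$. There is no arrow $x\to z$, so $t(z)<t(x)$. Thus every other edge at $x$ has a smaller label than $xy$. This gives both assertions.

(iii) Let $\tau(x)$ be the minimum of $t(x)$ over all correct timetables $t$. It is finite by \eqref{eq:list}. Given $x$, choose a correct $t$ with $t(x)=\tau(x)$. A neighbour $y$ with $\tau(y)\ge\tau(x)$ also has $t(y)\ge t(x)$, so there is at most one such neighbour. Hence $\tau$ is winning. In the placement $xy$ its first announcement comes at time $\min(\tau(x),\tau(y))$, and by the definition of $\tau$ no correct strategy is earlier.

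We claim that $\tau(x)$ is the first time $n$ available at $x$ for which at most one neighbour $y$ has $\tau(y)\ge n$. We have just seen that $n=\tau(x)$ has this property. If a smaller available $n$ had it, we could lower $\tau(x)$ to $n$. At most one arrow would then leave $x$, and no new arrow would leave any other vertex, contradicting the minimality of $\tau(x)$. The claim says that the subgraphs induced on $\{x:\tau(x)\ge n\}$ satisfy the recursion defining $G_n$. So $\tau$ is cutting off leaves.

Finally, consider play without discussion. Suppose that the placements compatible with silence before time $n$ are the edges of $G_n$, as is true for $n=1$. Then the observer of $x$ knows their own position exactly when $x$ is a leaf of $G_n$, and announces it if $n$ is available. The placements compatible with one more silent step are therefore the edges of $G_{n+1}$. By induction, the players follow $\tau$.
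\end{proof}

\begin{example}
Consider the path $p_1p_2p_3p_4$ with $p_1,p_3\in V_B$. The values of $\tau$ are $(1,2,2,1)$ in the simultaneous game and $(1,2,3,2)$ in the alternating game. They illustrate the two solutions of $s+d=1$:
\[
p_1\overset{1}{\longrightarrow}p_2\overset{2}{\longleftrightarrow}p_3\overset{1}{\longleftarrow}p_4,
\qquad\qquad
p_1\overset{1}{\longrightarrow}p_2\overset{2}{\longrightarrow}p_3\overset{2}{\longleftarrow}p_4 .
\]
\end{example}

Timetables also make it easy to compare the two games when $G$ is not necessarily a tree.

\begin{proposition}\label{prop:modes}
For every correct strategy in one of the two games, there is a correct strategy in the other that produces an announcement in exactly the same placements.
\end{proposition}

\begin{proof}
A correct timetable for the alternating game is also one for the simultaneous game. In the other direction, replace $t$ by $2t-1$ on $V_B$ and by $2t$ on $V_A$. The same values are finite and strict inequalities are preserved, so no new arrow appears.
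\end{proof}

\subsection{Who is first?}\label{ssec:first}

\begin{proposition}\label{prop:both}
If $G$ is a tree, there is a correct strategy under which both players name their vertices in every placement.
\end{proposition}

\begin{proof}
The timetable \eqref{eq:list} is injective. The time of the first announcement therefore reveals which vertex the speaker sees, and the other player names it in the next step.
\end{proof}

For an edge $xy$ of a tree, let $h_y(x)$ be the number of edges in a longest path that begins with $y,x$. This is the height of $x$ when the tree is rooted at $y$, where vertices without children have height $1$. Let $h'_y(x)$ be the first time available at $x$ that is at least $h_y(x)$. In the simultaneous game $h'=h$. In the alternating game $h$ is rounded up to an odd number on $V_B$ and to an even number on $V_A$.

\begin{theorem}\label{thm:first}
Suppose that the players stand on the edge $xy$ of a tree and play without discussion. Put $n=h'_y(x)$.
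\begin{enumerate}
\item If $n=h'_x(y)$, both players first speak at time $n$. If $n<h'_x(y)$, the player on $y$ alone speaks first, at time $n$.
\item In the latter case, the player on $x$ can name their vertex at time $n+1$ if and only if no neighbour $z\ne x$ of $y$ has $h'_y(z)=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for any adjacent $x$ and $y$,
\begin{equation}\label{eq:height}
\tau(x)\le h'_y(x),\qquad\text{with equality if }\tau(x)\le\tau(y).
\end{equation}
Root the tree at $y$ and assign to each vertex its height, rounded up to an available time. Every child receives a smaller value than its parent: in the alternating game, rounding adds at most one and the two values have different parities. This timetable is therefore correct, and the inequality follows from the minimality of $\tau$. If $\tau(x)\le\tau(y)$, then $x\to y$ under $\tau$. Since at most one arrow leaves each vertex, every path beginning with $y,x$ is directed towards $y$. Its labels increase strictly up to $\tau(x)$, so $\tau(x)\ge h_y(x)$. As $\tau(x)$ is available at $x$, this proves \eqref{eq:height}.

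(i) By \eqref{eq:height}, $\tau(x)<\tau(y)$ implies $h'_y(x)=\tau(x)<h'_x(y)$, and the same holds with $x$ and $y$ exchanged. Also $\tau(x)=\tau(y)$ implies $h'_y(x)=\tau(x)=h'_x(y)$. These three cases give the assertion.

(ii) The player on $x$ sees $y$ and hears the first announcement at time $n<\tau(y)$. The placements $zy$ compatible with this are those with $\tau(z)=n$. This condition is equivalent to $h'_y(z)=n$, because either one implies $\tau(z)<\tau(y)$ and hence equality in \eqref{eq:height}.
\end{proof}

\begin{remark}
In the alternating game, $h'_y(z)=n$ means $h_y(z)\in\{n-1,n\}$. We thus recover \cite[Theorem 2.6]{GM13}, where the competing nodes must be understood as neighbours of the root. For instance, in the example above with $B$ on $p_1$ and $A$ on $p_2$, player $B$ can answer at time $2$, although $p_4$ has the same height as $p_1$.
\end{remark}

\section{Two-player game on directed graphs}\label{sec:directed}

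Now let $G$ be a finite simple directed graph. The players stand on the ends of an arc and know who is at its tail. Reversing all arcs if necessary, we assume that this is $A$. The board $H$ again has one edge for each placement: an arc $(u,v)$ joins the copy of $u$ in $V_A$ to the copy of $v$ in $V_B$. We discard isolated vertices.

\begin{definition}
A \emph{zig-zag cycle} is a closed walk of positive even length that repeats no arc and traverses its arcs alternately forwards and backwards. As in \cite{GM13}, it may visit a vertex more than once.
\end{definition}

\begin{theorem}
There is a winning strategy on $G$ if and only if $G$ has no zig-zag cycle. In that case some correct strategy lets both players name their vertices, and Theorems~\ref{thm:main} and~\ref{thm:first} hold on every component of $H$. Proposition~\ref{prop:modes} holds with or without zig-zag cycles.
\end{theorem}

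\begin{proof}
Zig-zag cycles correspond to closed trails of positive length in $H$, so there are none exactly when $H$ is a forest. The proofs of Lemma~\ref{lem:table} and Proposition~\ref{prop:modes} apply to any finite bipartite board. If there is a winning strategy, then by \eqref{eq:count} each component of $H$ has fewer edges than vertices and is a tree. Conversely, if $H$ is a forest, then \eqref{eq:list} is an injective winning timetable, which informs both players as in Proposition~\ref{prop:both}. The proofs of Theorems~\ref{thm:main} and~\ref{thm:first} use only that the component in question is a finite tree.
\end{proof}

\section{Further directions}\label{sec:further}

The count requires a finite graph, and so does Theorem~\ref{thm:tree}. On the two-sided infinite path, two arrows would leave any vertex with the smallest finite waiting time, so a correct strategy never produces an announcement.

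For the game with more than two players proposed in \cite{GM13}, the placements form a hypergraph on the possible views of the players. It is natural to ask for which of these hypergraphs a count like \eqref{eq:count} still decides the game.

\end{document}
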